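# Exact regret against kernel classes in the Brier game and other proper games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax regret, with its exact leading constant, for competing with a ball in a reproducing kernel Hilbert space in the Brier game. The result covers every continuous kernel on a compact space, every sequence of signals, and every smooth non-degenerate link function. The Brier loss can be replaced by any smooth non-degenerate mixable proper loss. One explicit algorithm attains the bound without knowing the horizon or the future signals. For Sobolev balls we obtain individual-sequence counterparts of Pinsker's constant.

## 1 Introduction

For a finite pool of experts and a mixable loss function, the price of not knowing the best expert is known exactly, and the strong aggregating algorithm [20] attains it. Vovk and Zhdanov [22] showed that in the Brier game with $K$ experts this price is $\ln K$. They ended by proposing to replace the finite pool with linear functions and with reproducing kernel Hilbert spaces (RKHS).

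Upper bounds for such classes are usually expressed through the log-determinant of a Gram matrix. They are known for the square loss [21, 3, 7], the log loss [10], and the Brier loss [24]; see [9] for recent estimates of the log-determinant itself. What is known about their optimality depends on the size of the class.

**Finite dimension.** The leading constant of the minimax regret is known for regular models under the log loss [16, 17], for linear regression [21, 4], and for constant forecasts in the Brier game [11]. For constant forecasts and an arbitrary proper loss, the regret is known up to a logarithmic factor [6].

**Infinite dimension.** The known results mostly concern rates of growth [15, 23]. An exception is Mourtada's exact expression for Gaussian densities under the log loss [13], which rests on Shtarkov's formula for that loss. We are not aware of a published lower bound that matches a log-determinant bound in the leading constant for general kernels, even for binary observations.

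This paper determines the leading constant. In statistical estimation the corresponding step, from rates to constants, was made by Pinsker [14].

In general the answer is not a log-determinant, for two reasons. First, it involves two different matrices, the curvature of the loss and the covariance of its gradient, as Takeuchi's information criterion does [18]. Second, Reality can spend part of the available norm on moving to forecasts where prediction is harder. In two basic cases the answer does reduce to a log-determinant. In one of them it shows that a closed-form algorithm is asymptotically optimal, which carries out the programme of [22].

## 2 Prediction algorithm and loss bound

Let $\Omega=\{1,\dots,n\}$, $n\ge2$. Let $\mathcal P$ be the set of probability measures on $\Omega$ and $\mathcal P^\circ$ its relative interior. We call a continuous loss function $\lambda:\Omega\times\mathcal P\to[0,\infty]$ *regular* if:

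- it is proper: for $p\in\mathcal P^\circ$, the function $\gamma\mapsto\sum_\omega p\{\omega\}\lambda(\omega,\gamma)$ is minimized at $\gamma=p$;
- it is finite and $C^3$ on $\mathcal P^\circ$, and the Hessian of this function at $\gamma=p$ is positive definite along $\mathcal P$;
- it is $\eta$-mixable for some $\eta>0$: every convex mixture of vectors $e^{-\eta\lambda(\cdot,\gamma)}$ is dominated coordinatewise by one such vector.

The log loss $-\ln\gamma\{\omega\}$ is regular. By [22], so is the Brier loss $\sum_o(\gamma\{o\}-\mathbf 1_{o=\omega})^2$.

A class of prediction rules is specified by three objects:

- a real Hilbert space $\mathcal H$;
- bounded linear maps $\Phi(x):\mathcal H\to\mathbb R^m$, indexed by the *signals* $x\in X$, which form a totally bounded set in the operator norm;
- a *link* $\sigma$, which is a $C^3$ map into $\mathcal P^\circ$ with injective derivative, defined on an open ball about $0\in\mathbb R^m$ of radius greater than $\sup_x\|\Phi(x)\|$.

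The rule $\theta\in\mathcal H$, $\|\theta\|\le1$, predicts $\sigma(\Phi(x)\theta)$ on signal $x$. In the main example $\mathcal H$ is an RKHS of $\mathbb R^m$-valued functions and $\Phi(x)$ is evaluation at $x$. Total boundedness then holds whenever $X$ is compact and the kernel is continuous. The loss need not be convex in $\theta$.

> **Protocol 1** Prediction with signals
>
> $L_0:=0$, and $L_0^\theta:=0$ for all $\theta$. For $t=1,2,\dots$:
> 1. Reality announces $x_t\in X$; write $\Phi_t:=\Phi(x_t)$.
> 2. Learner announces $\gamma_t\in\mathcal P$.
> 3. Reality announces $\omega_t\in\Omega$.
> 4. $L_t:=L_{t-1}+\lambda(\omega_t,\gamma_t)$ and $L_t^\theta:=L_{t-1}^\theta+\lambda(\omega_t,\sigma(\Phi_t\theta))$.

Set $\ell(\omega,z):=\lambda(\omega,\sigma(z))$ and
$$
J(z):=\mathbb E_{\omega\sim\sigma(z)}\nabla^2\ell(\omega,z),\qquad
V(z):=\mathbb E_{\omega\sim\sigma(z)}\nabla\ell(\omega,z)\nabla\ell(\omega,z)^{\mathrm T}.
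$$
Given signals $\mathbf x=(x_1,\dots,x_N)$, a *centre* $\theta$ in the unit ball, and $a>0$, put $J_t:=J(\Phi_t\theta)$, $V_t:=V(\Phi_t\theta)$, and
$$
A_t:=aI+\sum_{i\le t}\Phi_i^*J_i\Phi_i,\qquad
\Lambda_t:=\Phi_tA_t^{-1}\Phi_t^*,\qquad
T(\theta,a):=\sum_{t=1}^N\operatorname{tr}(V_t\Lambda_t).
\tag{1}
$$
The *complexity* of the class on $\mathbf x$ is
$$
\Psi(\mathbf x):=\sup_{\|\theta\|\le1}\Psi_\theta(\mathbf x),\qquad
\Psi_\theta(\mathbf x):=\frac12\inf_{a>0}\bigl\{a(1-\|\theta\|^2)+T(\theta,a)\bigr\}.
\tag{2}
$$
A ball of radius $B$ is handled by rescaling $\Phi$. The only change in (2) is that the supremum is over that ball and $1-\|\theta\|^2$ becomes $B^2-\|\theta\|^2$.

Learner's strategy is built from a local algorithm, which competes with the rules whose predictions stay close to those of a given centre. In its description $\|u\|_A^2:=\langle u,Au\rangle$, and $\lambda'(p)$ is the derivative at $p$ of the loss vector $\gamma\mapsto\lambda(\cdot,\gamma)$ along $\mathcal P$.

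> **Algorithm 1** Local algorithm with parameters $\theta^\circ$, $a$, $\delta$
>
> Let $A_t,\Lambda_t$ be given by (1) with centre $\theta^\circ$. Set $u_1':=0\in\mathcal H$, and $Q_0:=\delta aI$ on $\mathcal H\oplus\mathbb R$. For $t=1,2,\dots$:
> 1. Read $x_t$. Let $u_t$ be the projection of $u_t'$ on $\{u:|\Phi_tu|\le\min(\delta^3,2\|\Phi_t\|)\}$ in the norm $\|\cdot\|_{A_{t-1}}$.
> 2. Set $z_t:=\Phi_t(\theta^\circ+u_t)$, $p_t:=\sigma(z_t)$, $g_t(\omega):=\nabla\ell(\omega,z_t)$, and $M_t(\omega):=\nabla^2\ell(\omega,z_t)-J(z_t)$.
> 3. Set $\tilde\Phi_t(v,r):=\Phi_t(v-ru_t)$ and $P_t:=\tilde\Phi_tQ_{t-1}^{-1}\tilde\Phi_t^*$. Call the step *calm* if $\operatorname{tr}P_t\le\delta^3$.
> 4. Set $c_t(\omega):=\dfrac{g_t(\omega)^{\mathrm T}\Lambda_tg_t(\omega)-\operatorname{tr}(V(z_t)\Lambda_t)}{2(1-\delta)}-\delta^2\,\mathbf 1_{\text{calm}}\operatorname{tr}(P_tM_t(\omega))$.
> 5. Output $\gamma_t:=p_t-\lambda'(p_t)^{-1}c_t$.
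> 6. Read $\omega_t$. Set $u_{t+1}':=u_t-(1-\delta)^{-1}A_t^{-1}\Phi_t^*g_t(\omega_t)$.
> 7. Set $Q_t:=Q_{t-1}+\tilde\Phi_t^*W_t\tilde\Phi_t$, where $W_t:=\delta^2I+M_t(\omega_t)$ if the step is calm and $W_t:=I$ otherwise.

In the Brier game, step 5 is simply $\gamma_t\{\omega\}:=p_t\{\omega\}+\frac12\bigl(c_t(\omega)-\frac1n\sum_oc_t(o)\bigr)$. The algorithm is explained and analysed in Section 5. The *merged algorithm* is the strong aggregating algorithm applied to a countable pool of copies of Algorithm 1, listed in Section 4.

**Theorem 1.** *Let $\lambda$ be regular. For every $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$, the game, and the class, with the following properties. The merged algorithm guarantees*
$$
L_N\le\inf_{\|\theta\|\le1}L_N^\theta+(1+\epsilon)\Psi(x_1,\dots,x_N)+C_\epsilon
\tag{3}
$$
*for all $N$, all signals, and all observations. Conversely, for all $N$, all signals $x_1,\dots,x_N$, and every strategy for Learner, even one that knows these signals in advance, there are observations for which*
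$$
L_N\ge\inf_{\|\theta\|\le1}L_N^\theta+(1-\epsilon)\Psi(x_1,\dots,x_N)-C_\epsilon.
\tag{4}
$$

The merged algorithm does not depend on $\epsilon$. Thus the minimax regret on $\mathbf x$ is $\Psi(\mathbf x)+o(\Psi(\mathbf x))$ as $\Psi(\mathbf x)\to\infty$, uniformly over signal sequences. Advance knowledge of the signals does not change the leading term.

## 3 Examples

The corollaries in this section are proved in the appendices. Let $k$ be a continuous scalar kernel on a compact space $X$, with RKHS $\mathcal F$ and Gram matrices $K_N:=(k(x_i,x_j))_{i,j\le N}$. Let $Z\subset\mathbb R^n$ be the subspace of vectors with zero sum. Let $\mathcal F_B$ consist of the functions $f:X\to Z$ with $\|f\|^2:=\sum_\omega\|f_\omega\|_{\mathcal F}^2\le B^2$.

We start from the class proposed in [22]. The *linear rule* $f$ predicts the vector $(1/n+f_\omega(x))_{\omega\in\Omega}$. This vector may leave $\mathcal P$, in which case its Brier loss is defined by the same formula.

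> **Algorithm 2** Closed-form algorithm for the Brier game, with parameter $a>0$
>
> For $t=1,2,\dots$:
> 1. Read $x_t$. With $y_i(\omega):=\mathbf 1_{\omega_i=\omega}-1/n$, set
> $\hat y_t(\omega):=(y_1(\omega),\dots,y_{t-1}(\omega),0)\,(aI+K_t)^{-1}\,(k(x_1,x_t),\dots,k(x_t,x_t))^{\mathrm T}$.
> 2. Output $\gamma_t\{\omega\}:=\max(\hat y_t(\omega)+b,0)$, where $b\in\mathbb R$ makes the sum equal to $1$.
> 3. Read $\omega_t$.

This is the kernel form of Zhdanov and Kalnishkan's component-wise algorithm [24]. Its step 2 is the substitution function of [22].

**Corollary 1.** *In the Brier game, Algorithm 2 guarantees, for all linear rules $f$,*
$$
L_N\le L_N^f+a\|f\|^2+\Bigl(1-\frac1n\Bigr)\ln\det\Bigl(I+\frac{K_N}a\Bigr).
\tag{5}
$$
*For every $B$ and every signal sequence, any strategy can be forced to suffer regret at least*
$$
(1-\epsilon)\inf_{a>0}\Bigl\{aB^2+\Bigl(1-\frac1n\Bigr)\ln\det\Bigl(I+\frac{K_N}a\Bigr)\Bigr\}-C_\epsilon
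$$
*against the linear rules in $\mathcal F_B$.*

Inequality (5) follows easily from the known scalar analysis; the point is that it is sharp for every such kernel. The bounds in [24] have the coefficients $n/4$ and $(n-1)/2$ in place of $1-1/n$.

The matrices $J$ and $V$ explain the difference. For linear rules $J^{-1}V=2\Sigma$, where $\Sigma:=\operatorname{diag}(p)-pp^{\mathrm T}$ acts on $Z$ and $p$ is the forecast. The largest eigenvalue of $2\Sigma$ peaks at $p=(1/2,1/2,0,\dots,0)$, the point that determines the optimal learning rate in [22]. Against linear rules it is the trace that matters, and the trace peaks at the uniform distribution.

The *softmax rule* $f$ predicts $\gamma\{\omega\}\propto e^{f_\omega(x)}$. With the log loss these rules give kernel logistic regression.

**Corollary 2.** *For the log loss and the softmax rules in $\mathcal F_B$, both (3) and (4) hold with $\Psi$ replaced by*
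$$
\frac12\inf_{a>0}\Bigl\{aB^2+(n-1)\ln\det\Bigl(I+\frac{K_N}{na}\Bigr)\Bigr\}.
$$

In these two cases the least favourable centre is $0$. The next example needs the full formula (2). Let $R_N$ be the minimax regret over $N$ steps of Protocol 1, with the signals chosen by Reality.

**Corollary 3.** *Let $\lambda$ be regular and let $s\ge1$ be an integer. Consider the rules $x\mapsto\sigma(f(x))$, where $f:[0,1]\to\mathbb R^m$ satisfies $\|f\|^2:=\int_0^1(|f|^2+|f^{(s)}|^2)\le B^2$ and $\sigma$ is any link for this class. Put $w:=\operatorname{tr}(VJ^{1/(2s)-1})$. Then*
$$
\lim_{N\to\infty}\frac{R_N}{N^{1/(2s+1)}}
=\frac{2s+1}2\sup_{\|f\|\le B}\bigl(B^2-\|f\|^2\bigr)^{\frac1{2s+1}}
\left(\frac{\|w\circ f\|_{L^{2s/(2s-1)}}}{2s\sin\frac\pi{2s}}\right)^{\frac{2s}{2s+1}}.
\tag{6}
$$
*For linear rules in the Brier game and any $B$, the limit is*
$$
(2s+1)\,B^{\frac2{2s+1}}\left(\frac{1-1/n}{2s\sin\frac\pi{2s}}\right)^{\frac{2s}{2s+1}}.
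\tag{7}
$$

Take three possible observations, as in a football match, and $s=1$. For linear rules, (7) gives $R_N\sim(3B^2N)^{1/3}$.

For softmax rules in the same Brier game, $J=2\Sigma^2$ and $V=4\Sigma^3$, so $w$ is proportional to $\operatorname{tr}\Sigma^2$. This equals $2/9$ at the uniform distribution and tends to $1/4$ as $p\to(1/2,1/2,0)$. Hence for large $B$ the supremum in (6) is not attained at $f=0$.

## 4 Proof of Theorem 1

The plan is to localize. Near a centre the loss is almost quadratic, and both players then use nearly the same Newton recursion: Learner to make predictions, and Reality to generate observations. Finitely many centres suffice for a given accuracy, so localization costs Learner only a constant.

The letter $C$ denotes constants that depend only on the game and the class and may change from line to line. A subscript indicates further dependence. Determinants are taken only of finite-rank perturbations of the identity.

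### Preliminary estimates

Properness gives $\sum_\omega\sigma(z)\{\omega\}\nabla\ell(\omega,z)=0$. The matrix $J(z)$ is the pull-back of a positive definite Hessian by an injective map, so it is positive definite. Differentiating the last identity gives
$$
J(z)=-\sum_\omega\nabla\sigma(z)\{\omega\}\,\nabla\ell(\omega,z)^{\mathrm T}.
$$
So $V(z)v=0$ implies $J(z)v=0$, and $V(z)$ is positive definite too.

All points $z$ used below lie in a fixed closed ball inside the domain of $\sigma$. On this ball $\ell$ has bounded derivatives up to order three, and $J$ and $V$ are Lipschitz and lie between $C^{-1}I$ and $CI$.

Fix $\mathbf x$, and put
$$
S:=\sum_{t\le N}\Phi_t^*\Phi_t,\qquad D(a):=\ln\det(I+S/a),\qquad h_t:=\operatorname{tr}\Lambda_t .
$$
Let $G$ be the solution of $D(G)=G$, with $G:=0$ if $S=0$. Bernoulli's inequality gives $D(a/c)\le cD(a)$ for $c\ge1$. In particular,
$$
D(a)\le G/\rho\qquad\text{whenever }a\ge\rho G,\ 0<\rho\le1.
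\tag{8}
$$

**Lemma 1.** *For all centres $\theta,\theta'$ and all $a>0$:*

1. $\sum_t\operatorname{tr}(J_t\Lambda_t)\le\ln\det(A_N/a)\le(1+C/a)\sum_t\operatorname{tr}(J_t\Lambda_t)$;
2. $h_t\le C/a$ *and* $\sum_th_t\le CD(a)$;
3. $T(\theta,a)$ *is non-increasing in $a$, and* $T(\theta,a)\le(1+C\|\theta-\theta'\|)\,T(\theta',a)$;
4. $\Psi\le CG$ *and* $G\le1+C\Psi_0$.

*Proof.* Let $\mu$ range over the eigenvalues of $J_t^{1/2}\Phi_tA_{t-1}^{-1}\Phi_t^*J_t^{1/2}$, so that $0\le\mu\le C/a$. The increment of $\ln\det(A_t/a)$ at step $t$ is $\sum_\mu\ln(1+\mu)$. By the Woodbury identity, $\operatorname{tr}(J_t\Lambda_t)=\sum_\mu\mu/(1+\mu)$. Now $\mu/(1+\mu)\le\ln(1+\mu)\le\mu$ gives part 1.

Part 2 follows from $A_t\succeq aI$, part 1, and $C^{-1}D(a)\le\ln\det(A_N/a)\le CD(a)$. For part 3, note that inversion reverses the order of positive operators, and that changing the centre changes each $J_t$ and $V_t$ by a factor of at most $1+C\|\theta-\theta'\|$.

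Taking $a=G$ in (2) gives $\Psi\le CG$; if $G=0$ then $\Psi=0$. If $G\ge1$, then $a+T(0,a)\ge\min(G,T(0,G))$ for all $a$, and $T(0,G)\ge C^{-1}D(G)=C^{-1}G$ by part 1. ∎

By part 4, it suffices to prove (3) and (4) with error terms $C\rho G+C_\rho$ for arbitrarily small $\rho$.

### The upper bound

The following proposition is proved in Section 5.

**Proposition 1.** *There is $\delta_0\in(0,1)$ such that, for $\delta\le\delta_0$, $a\ge1/\delta$, and $\|\theta^\circ\|\le1$, Algorithm 1 is well defined and guarantees*
$$
L_N\le L_N^\theta+\tfrac12\bigl(a\|\theta-\theta^\circ\|^2+T(\theta^\circ,a)\bigr)+C\delta\bigl(a+D(a)\bigr)
$$
*for all $N$ and all $\theta$ with $\|\theta\|\le1$ and $\sup_x|\Phi(x)(\theta-\theta^\circ)|\le\delta^3$.*

**Lemma 2.** *For each $\tau>0$ there is a finite subset $\Theta(\tau)$ of the unit ball such that every $\theta$ in the unit ball has a $\theta^\circ\in\Theta(\tau)$ with*
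$$
\sup_x|\Phi(x)(\theta-\theta^\circ)|\le\tau,\qquad\|\theta-\theta^\circ\|^2\le1-\|\theta^\circ\|^2+\tau .
$$

*Proof.* Take a finite $\tau/2$-net of $\{\Phi(x)\}$. Let $E$ be the finite-dimensional space spanned by the ranges of the adjoints of its elements, and let $\Pi$ be the orthogonal projection on $E$. Then $|\Phi(x)(\theta-\Pi\theta)|\le\tau/2$ for all $x$. For $\theta^\circ\in E$ we have
$$
\|\theta-\theta^\circ\|^2=\|\theta\|^2-\|\theta^\circ\|^2-2\langle\theta^\circ,\Pi\theta-\theta^\circ\rangle .
$$
So a sufficiently fine finite net of the unit ball of $E$ has the required property. ∎

The pool used by the merged algorithm consists of the copies of Algorithm 1 with
$$
\delta=2^{-j}\delta_0,\qquad\theta^\circ\in\Theta(\delta^3),\qquad a=\delta^{-1}(1+\delta)^{i-1},\qquad i,j=1,2,\dots .
$$
Such a copy gets the weight $2^{-j}|\Theta(\delta^3)|^{-1}/(i(i+1))$. The loss of the strong aggregating algorithm exceeds that of any copy by at most $\eta^{-1}$ times the logarithm of the inverse weight [20, 21]. Countable mixtures are covered because $\mathcal P$ is compact and $\lambda$ is continuous.

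Fix one of these values of $\delta$ and put $\rho:=\sqrt\delta$. Given $\theta$, choose $\theta^\circ\in\Theta(\delta^3)$ by Lemma 2. Put $\theta':=(1-\rho)\theta^\circ$ and choose $a^*>0$ with
$$
a^*(1-\|\theta'\|^2)+T(\theta',a^*)\le2\Psi+1 .
$$
Since $1-\|\theta'\|^2\ge\rho$, we have $a^*\le(CG+1)/\rho$.

Let $a$ be the smallest value in the grid that is at least $a^*+\rho G+1/\delta$. Then $a\le a^*+C\rho G+C_\rho$. By (8), also $\delta(a+D(a))\le C\rho G+C_\rho$. Moreover,
$$
\|\theta-\theta^\circ\|^2\le1-\|\theta'\|^2+\delta^3,\qquad T(\theta^\circ,a)\le(1+C\rho)\,T(\theta',a^*).
$$
By Proposition 1, the regret of this copy against $\theta$ is at most $\Psi+C\rho G+C_\rho$. Its index satisfies $i\le C_\rho(1+G)$, so merging adds at most $\rho G+C_\rho$. This proves (3).

### The lower bound

Inequality (4) follows from the next proposition on choosing $\theta^*$ with $\Psi_{\theta^*}\ge\Psi-1$. Reality will draw each observation from her own current estimate of the best rule. For quadratic losses in finite dimension, self-reinforcing strategies of this kind appear in [19, 1, 4].

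**Proposition 2.** *Let $\rho>0$ be small enough and let $\|\theta^*\|\le1$. For every $\mathbf x$ and every strategy for Learner there are observations and a rule $\theta$, with $\|\theta\|\le1$ and $\sup_x|\Phi(x)(\theta-\theta^*)|\le C\rho$, such that*
$$
L_N-L_N^\theta\ge\Psi_{\theta^*}(\mathbf x)-C\rho G-C_\rho .
$$

*Proof.* It suffices to generate the observations at random and to bound the expectation of the left-hand side. Drawing $\omega_t$ from $\sigma(\Phi_t\theta^*)$ gives $\mathbb E(L_N-L_N^{\theta^*})\ge0$ by properness. Since $\Psi\le CG$, we may therefore assume that $G$ exceeds any given function of $\rho$.

*Choice of parameters.* Put $\theta^\circ:=(1-\rho)\theta^*$ and $r:=1-\rho-\|\theta^\circ\|^2$. Then $r>0$ and $r\ge(1-\rho)(1-\|\theta^*\|^2)$. Let $a$ minimize $ar+T(\theta^\circ,a)$ over $[\rho G,\infty)$. Use (1) with this $a$ and the centre $\theta^\circ$, and put
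$$
U_t:=A_t^{-1}\Phi_t^*V_t\Phi_tA_t^{-1},\qquad v:=\sum_t\operatorname{tr}U_t=-\frac{\partial T}{\partial a}(\theta^\circ,a).
$$
Minimality gives $v\le r$, with equality unless $a=\rho G$. By Lemma 1,
$$
\tfrac12\bigl(T(\theta^\circ,a)+av\bigr)\ge\tfrac12\bigl(T(\theta^\circ,a)+ar-\rho G\bigr)\ge\Psi_{\theta^*}-C\rho G .
\tag{9}
$$
Expanding $(A_{t-1}^{-1}-A_t^{-1})A_{t-1}(A_{t-1}^{-1}-A_t^{-1})\succeq0$ gives
$$
A_t^{-1}(A_t-A_{t-1})A_t^{-1}\preceq A_{t-1}^{-1}-A_t^{-1}.
\tag{10}
$$
Since $V_t\preceq CJ_t$, it follows that
$$
\sum_{i>t}U_i\preceq CA_t^{-1}\preceq(C/a)I,\qquad t=0,\dots,N .
\tag{11}
$$

*Reality's strategy.* Set $u_1:=0$. At step $t$ let $\chi_t:=1$ if
$$
\|\theta^\circ+u_t\|^2\le1-\rho/2\quad\text{and}\quad\sup_x|\Phi(x)u_t|\le\rho^2,
\tag{12}
$$
and let $\chi_t:=0$ otherwise. Draw $\omega_t$ from $\sigma(z_t)$, where $z_t:=\Phi_t(\theta^\circ+u_t)$. Then set
$$
g_t:=\nabla\ell(\omega_t,z_t),\qquad d_t:=-\chi_tA_t^{-1}\Phi_t^*g_t,\qquad u_{t+1}:=u_t+d_t .
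$$
Once (12) fails, $u_t$ stops changing, so $\chi_t$ is non-increasing. We have $\|d_t\|\le C/a$, and $a\ge\rho G$ is large. Hence $\|\theta^\circ+u_t\|\le1$ and $\sup_x|\Phi(x)u_t|\le2\rho^2$ for all $t\le N+1$. The rule in the statement will be $\theta:=\theta^\circ+u_{N+1}$.

The $d_t$ are martingale differences. Their conditional covariances given the past satisfy
$$
(1-C\rho^2)\chi_tU_t\preceq\mathbb E(d_td_t^*\mid\omega_1,\dots,\omega_{t-1})\preceq(1+C\rho^2)U_t .
\tag{13}
$$
In particular, $\mathbb E\,u_tu_t^*\preceq(C/a)I$ by (11).

*Stopping is unlikely.* We claim that $q:=\mathbb P(\chi_N=0)\le C_\rho/a$.

For each $x$ we have $\mathbb E|\Phi(x)u_N|^2\le C/a$, and $\|u_N\|\le2$. Apply Chebyshev's inequality on a finite $\rho^2/4$-net of $\{\Phi(x)\}$. This shows that the second condition in (12) fails at $t=N$ with probability at most $C_\rho/a$.

For the first condition, write
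$$
\|\theta^\circ+u_N\|^2=\|\theta^\circ\|^2+2\langle\theta^\circ,u_N\rangle+2\sum_{t<N}\langle u_t,d_t\rangle+\sum_{t<N}\|d_t\|^2 .
$$
The second term has mean zero and variance at most $C/a$. The third has mean zero and variance at most
$$
C\sum_t\operatorname{tr}(U_t\,\mathbb E\,u_tu_t^*)\le Cv/a\le C/a .
$$
The fourth is the sum of a compensator, which is at most $(1+C\rho^2)v$, and a martingale of variance at most $\sum_t\mathbb E\|d_t\|^4\le C/a^2$. Finally, $\|\theta^\circ\|^2+(1+C\rho^2)v\le1-3\rho/4$, because $v\le r$. Chebyshev's inequality proves the claim.

We may thus assume that $q\le\rho^2$ and $1/a\le\rho^2$.

*The regret.* By properness, $\mathbb EL_N\ge\sum_t\mathbb E\,\ell(\omega_t,z_t)$. Put $\Delta_t:=\Phi_t\theta-z_t$ and $H_t:=\nabla^2\ell(\omega_t,\Phi_t\theta^\circ)$. Taylor's formula gives
$$
\ell(\omega_t,z_t)-\ell(\omega_t,\Phi_t\theta)\ge-\langle g_t,\Delta_t\rangle-\tfrac12\Delta_t^{\mathrm T}H_t\Delta_t-C\rho^2|\Delta_t|^2 .
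\tag{14}
$$
Split $\Delta_t=\Phi_td_t+\Delta_t'$, where $\Delta_t':=\Phi_t\sum_{i>t}d_i$ has mean zero given $\omega_1,\dots,\omega_t$. We have $|\Phi_td_t|^2\le Ch_t^2\le C\rho^2h_t$. Also,
$$
-\mathbb E\langle g_t,\Delta_t\rangle=\mathbb E\,\chi_t\operatorname{tr}(V(z_t)\Lambda_t)\ge\operatorname{tr}(V_t\Lambda_t)-C\rho^2h_t .
$$

Let $Y_t:=\Phi_t\bigl(\sum_{i>t}U_i\bigr)\Phi_t^*$. This matrix is non-random, and $\operatorname{tr}Y_t\le Ch_t$ by (11). Let $Y_t'$ be the covariance of $\Delta_t'$ and $q_t$ the probability of $\chi_N=0$, both given $\omega_1,\dots,\omega_t$. By (13),
$$
(1-C\rho^2)(1-q_t)Y_t\preceq Y_t'\preceq(1+C\rho^2)Y_t .
$$
Therefore $\mathbb E\|Y_t'-Y_t\|\le C\rho^2h_t$ and $\mathbb E|\Delta_t|^2\le Ch_t$. The matrix $H_t$ is bounded and determined by $\omega_t$, and $\|\mathbb EH_t-J_t\|\le C\rho^2$. Hence
$$
\mathbb E\,\Delta_t^{\mathrm T}H_t\Delta_t\le\mathbb E\operatorname{tr}(H_tY_t')+C\rho^2h_t\le\operatorname{tr}(J_tY_t)+C\rho^2h_t .
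$$
Changing the order of summation gives
$$
\sum_t\operatorname{tr}(J_tY_t)=\sum_i\operatorname{tr}\bigl((A_{i-1}-aI)U_i\bigr)\le\sum_i\operatorname{tr}\bigl((A_i-aI)U_i\bigr)=T(\theta^\circ,a)-av .
$$
Summing (14) over $t$, we obtain
$$
\mathbb E(L_N-L_N^\theta)\ge\tfrac12\bigl(T(\theta^\circ,a)+av\bigr)-C\rho^2D(a).
$$
It remains to apply (8) and (9). ∎

## 5 Derivation of the prediction algorithm

Steps 1 and 6 of Algorithm 1 are the online Newton step [8], with the projection used in [12, 5]. On their own they fall short in two ways.

First, their loss bound contains the realized quantity $g_t^{\mathrm T}\Lambda_tg_t$ rather than its expectation. Learner corrects this by a small change of forecast that acts as a fair bet. Corrections that balance the regret across observations also appear in [22, 2].

Second, the realized Hessian differs from $J$ by $M_t$ and may be indefinite. For finite-dimensional models under the log loss, Takeuchi and Barron [17] deal with this by enlarging the model. We instead keep the operator $Q_t$ positive and let Learner bet on its determinant.

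The next lemma says that small fair bets are almost free.

**Lemma 3.** *Let $p$ range over a compact subset of $\mathcal P^\circ$. Suppose that $c\in\mathbb R^\Omega$ has mean zero under $p$ and that $|c|$ is small enough. Then $\gamma:=p-\lambda'(p)^{-1}c$ is a well-defined element of $\mathcal P^\circ$, and*
$$
\lambda(\omega,\gamma)\le\lambda(\omega,p)-c(\omega)+C|c|^2\qquad\text{for all }\omega .
$$

*Proof.* Properness gives $\langle p,\lambda'(p)v\rangle=0$ for $v\in Z$. Differentiating in the direction $v$ shows that $-\langle v,\lambda'(p)v\rangle$ is the Hessian in the definition of regularity, which is positive for $v\ne0$. So $\lambda'(p)$ is a bijection from $Z$ onto the vectors with mean zero under $p$. Its inverse is bounded on compact sets of $p$. Now apply Taylor's formula. ∎

*Proof of Proposition 1.* Throughout, $\delta$ is small enough. Put $u:=\theta-\theta^\circ$ and
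$$
\Delta_t:=\Phi_t(u-u_t)=\tilde\Phi_t(u,1).
$$
Then $\|u\|\le2$ and $|\Delta_t|\le2\delta^3$, and $u$ belongs to each of the convex sets in step 1. We write $g_t$ and $M_t$ for their values at $\omega_t$.

By Taylor's formula and $\|J(z_t)-J_t\|\le C\delta^3$,
$$
\begin{aligned}
\ell(\omega_t,z_t)-\ell(\omega_t,\Phi_t\theta)
&\le-\langle g_t,\Delta_t\rangle-\tfrac12\Delta_t^{\mathrm T}(J_t+M_t)\Delta_t+C\delta^3|\Delta_t|^2\\
&\le\Bigl[-\langle g_t,\Delta_t\rangle-\tfrac{1-\delta}2\Delta_t^{\mathrm T}J_t\Delta_t\Bigr]-\tfrac12\Delta_t^{\mathrm T}(\delta^2I+M_t)\Delta_t .
\end{aligned}
\tag{15}
$$

*The term in square brackets.* Step 6 gives
$$
\|u_{t+1}'-u\|_{A_t}^2=\|u_t-u\|_{A_{t-1}}^2+\Delta_t^{\mathrm T}J_t\Delta_t+\frac{2\langle g_t,\Delta_t\rangle}{1-\delta}+\frac{g_t^{\mathrm T}\Lambda_tg_t}{(1-\delta)^2}.
$$
Step 1 gives $\|u_t-u\|_{A_{t-1}}\le\|u_t'-u\|_{A_{t-1}}$. Telescoping, we find that the bracketed terms in (15) sum to at most
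$$
\frac a2\|u\|^2+\sum_t\frac{g_t^{\mathrm T}\Lambda_tg_t}{2(1-\delta)} .
\tag{16}
$$

*The remaining term.* Suppose $Q_{t-1}$ is positive definite. Then $Q_t=Q_{t-1}^{1/2}(I+X_t)Q_{t-1}^{1/2}$, where $X_t$ is self-adjoint of finite rank and
$$
\operatorname{tr}X_t=\operatorname{tr}(P_tW_t),\qquad\operatorname{tr}X_t^2\le\|W_t\|^2(\operatorname{tr}P_t)^2 .
$$
At a calm step $\|X_t\|\le C\delta^3\le1/2$, so $Q_t$ is positive definite. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$
\ln\det(I+X_t)\ge\operatorname{tr}(P_tM_t)+\tfrac12\delta^2\operatorname{tr}P_t .
$$
At any other step $X_t\succeq0$, so $Q_t$ is again positive definite, and $\ln\det(I+X_t)\ge\ln(1+\delta^3)\ge\delta^3/2$.

Let $\nu$ be the number of steps that are not calm. Summing the increments gives
$$
\tfrac12\delta^3\nu+\sum_{\text{calm }t}\Bigl(\operatorname{tr}(P_tM_t)+\tfrac12\delta^2\operatorname{tr}P_t\Bigr)\le\ln\det\frac{Q_N}{\delta a}\le\frac C\delta D(a).
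\tag{17}
$$
To check the last inequality, note that $\tilde\Phi_t^*\tilde\Phi_t\preceq2\bigl(\Phi_t^*\Phi_t\oplus|\Phi_tu_t|^2\bigr)$ and $|\Phi_tu_t|^2\le4\operatorname{tr}\Phi_t^*\Phi_t$. Thus $Q_N\preceq\delta aI+C(S\oplus\operatorname{tr}S)$. Now use $1+c\operatorname{tr}S\le\det(I+cS)$ for $c\ge0$, and $D(a/c)\le cD(a)$ for $c\ge1$.

Positivity of $Q_N$ at the vector $(u,1)$ gives $-\sum_t\Delta_t^{\mathrm T}W_t\Delta_t\le5\delta a$. The matrix $W_t$ differs from $\delta^2I+M_t$ at no more than $\nu$ steps, and $|\Delta_t|^2\le4\delta^6$. Using $C\delta^6\le\delta^2\cdot\delta^3/2$ and (17), we get
$$
\begin{aligned}
-\tfrac12\sum_t\Delta_t^{\mathrm T}(\delta^2I+M_t)\Delta_t
&\le\tfrac52\delta a+C\delta^6\nu\\
&\le C\delta\bigl(a+D(a)\bigr)-\delta^2\sum_{\text{calm }t}\Bigl(\operatorname{tr}(P_tM_t)+\tfrac12\delta^2\operatorname{tr}P_t\Bigr).
\end{aligned}
\tag{18}
$$

*The bet.* Combining (15), (16), and (18) with the definition of $c_t$ gives
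$$
\begin{aligned}
\sum_t\lambda(\omega_t,p_t)-L_N^\theta\le{}&\frac a2\|u\|^2+\sum_t\frac{\operatorname{tr}(V(z_t)\Lambda_t)}{2(1-\delta)}+\sum_tc_t(\omega_t)\\
&-\tfrac12\delta^4\sum_{\text{calm }t}\operatorname{tr}P_t+C\delta\bigl(a+D(a)\bigr).
\end{aligned}
\tag{19}
$$
The vector $c_t$ has mean zero under $p_t$. Since $h_t\le C/a\le C\delta$,
$$
|c_t|^2\le C\delta h_t+C\delta^7\,\mathbf 1_{\text{calm}}\operatorname{tr}P_t\le C\delta^2 .
$$
So Lemma 3 applies at every step, and $\gamma_t$ is well defined.

Replacing $p_t$ by $\gamma_t$ removes $\sum_tc_t(\omega_t)$ from (19) and adds at most $C\sum_t|c_t|^2$. The part of this involving $\operatorname{tr}P_t$ is absorbed by the negative term in (19). The rest is at most $C\delta D(a)$ by Lemma 1. Finally,
$$
\frac{\operatorname{tr}(V(z_t)\Lambda_t)}{1-\delta}\le\operatorname{tr}(V_t\Lambda_t)+C\delta h_t ,
$$
and one more use of $\sum_th_t\le CD(a)$ completes the proof. ∎

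For a given accuracy $\epsilon$ and horizon $N$, one value of $\delta$ and $O(\ln N)$ values of $a$ suffice, since $G^2\le\operatorname{tr}S=O(N)$. Each copy works in the span of finitely many features. It needs only kernel evaluations, linear algebra, and an $m$-dimensional convex projection, even when the loss is not convex in $\theta$. The number of centres does not depend on $N$, but it can be exponential in the dimension of the space $E$ in Lemma 2.

## 6 Conclusion

Formula (2) gives the leading term of the minimax regret for kernel classes in all regular games. The constants $C_\epsilon$ produced by our proof are large, and among the algorithms above only Algorithm 2 is practical as it stands.

Both halves of the proof use the total boundedness of $\{\Phi(x)\}$. This excludes, for example, the linear kernel on an infinite-dimensional ball. Both also use the Hilbert structure of the class. The exact constants for Hölder and Besov balls are a natural next question.

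## Appendix A. Log-determinant formulas

We first note a consequence of Lemma 1. Suppose that at a centre $\theta$ we have $V_t=cJ_t$ for all $t$, with a fixed constant $c$. Put
$$
\Psi_\theta':=\tfrac12\inf_{a>0}\bigl\{a(B^2-\|\theta\|^2)+c\ln\det(A_N/a)\bigr\}.
$$
Then, for every $\epsilon>0$,
$$
\Psi_\theta\le\Psi_\theta'\le(1+C\epsilon)\Psi_\theta+B^2/\epsilon .
\tag{20}
$$
The first inequality is part 1 of the lemma. For the second, replace $a$ by $a+1/\epsilon$ and use parts 1 and 3.

*Proof of Corollary 1.* Put $k_t:=k(x_t,\cdot)\in\mathcal F$ and, in this paragraph, $A_t:=aI+\sum_{i\le t}k_ik_i^*$. Fix $\omega$, omit it from $y_t(\omega)$ and $\hat y_t(\omega)$, and put $b_t:=\sum_{i\le t}y_ik_i$. Then $\hat y_t=\langle k_t,A_t^{-1}b_{t-1}\rangle$, and (10) gives
$$
\langle b_t,A_t^{-1}b_t\rangle\le\langle b_{t-1},A_{t-1}^{-1}b_{t-1}\rangle-\hat y_t^2+2y_t\hat y_t+y_t^2\langle k_t,A_t^{-1}k_t\rangle .
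$$
The minimum of $\sum_t(y_t-f_\omega(x_t))^2+a\|f_\omega\|_{\mathcal F}^2$ over $f_\omega$ is $\sum_ty_t^2-\langle b_N,A_N^{-1}b_N\rangle$. Summing over $t$, we recover the known bound (cf. [21, 3])
$$
\sum_t(y_t-\hat y_t)^2\le\sum_t(y_t-f_\omega(x_t))^2+a\|f_\omega\|_{\mathcal F}^2+\sum_ty_t^2\langle k_t,A_t^{-1}k_t\rangle .
$$
Now sum over $\omega$. We have $\sum_\omega y_t(\omega)^2=1-1/n$, and $\sum_t\langle k_t,A_t^{-1}k_t\rangle\le\ln\det(I+K_N/a)$ as in Lemma 1. Step 2 of Algorithm 2 is the Euclidean projection of $(1/n+\hat y_t(\omega))_\omega$ on $\mathcal P$, which cannot increase the Brier loss. This proves (5).

For the lower bound, choose a link on all of $Z$ that equals $z\mapsto(1/n+z_\omega)_\omega$ near $0$. Such a link is obtained by composing this map with a radial diffeomorphism of $Z$ onto a small ball that is the identity near $0$.

Apply Proposition 2 with $\theta^*=0$. For small $\rho$, the rule that it provides is a linear rule in $\mathcal F_B$. At the centre $0$ we have $J=2I$ and $V=(4/n)I$ on $Z$, so
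$$
\Psi_0'=\tfrac12\inf_{a>0}\Bigl\{aB^2+\tfrac2n(n-1)\ln\det(I+2K_N/a)\Bigr\}.
$$
Replace $a$ by $2a$, and use (20) and $G\le1+C\Psi_0$. ∎

*Proof of Corollary 2.* Here $J=V=\Sigma$ on $Z$, so (20) applies at every centre with $c=1$. We have $A_N=aI+\sum_tJ_t\otimes k_tk_t^*$.

The function $\ln\det(A_N/a)$ is concave in $(J_1,\dots,J_N)$. It does not change when all the $J_t$ are conjugated by the same orthogonal map of $Z$. Averaging over these maps shows that it cannot decrease when each $J_t$ is replaced by $\frac{\operatorname{tr}J_t}{n-1}I$.

Since $\operatorname{tr}\Sigma=1-|p|^2\le1-1/n$, it follows that
$$
\ln\det(A_N/a)\le(n-1)\ln\det\bigl(I+K_N/(na)\bigr),
$$
with equality at the centre $0$. Hence $\sup_\theta\Psi_\theta'=\Psi_0'$, which is the stated expression. ∎

## Appendix B. Sobolev balls

This appendix proves Corollary 3. Put $\alpha:=1/(2s)$, and fix $h>0$ with $1/h$ an integer. Constants in $O(\cdot)$ may depend on $h$.

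*One interval.* On an interval of length $h$, consider scalar functions with squared norm $\int(f^2+(f^{(s)})^2)$. We use three nested spaces: the whole Sobolev space, its periodic functions, and the functions vanishing at both ends together with their first $s-1$ derivatives.

Let $K$ be the Gram matrix of $M\le N$ points for any of these spaces, and let $y>0$ be bounded. We claim that
$$
\ln\det(I+yK)\le\frac{h^{1-\alpha}(yM)^\alpha}{\sin\pi\alpha}+O(\ln N),
\tag{21}
$$
with equality when consecutive points are $h/M$ apart.

The three spaces have finite codimension in one another. Their Gram matrices therefore differ by positive semidefinite matrices of bounded rank and norm $O(N)$, and the log-determinants differ by $O(\ln N)$. So it suffices to treat the periodic kernel
$$
\sum_{j\in\mathbb Z}\mu_je^{2\pi\mathrm ij(x-x')/h},\qquad\mu_j:=h^{-1}\bigl(1+(2\pi j/h)^{2s}\bigr)^{-1}.
$$

Hadamard's inequality in the Fourier basis bounds the left-hand side of (21) by $\sum_j\ln(1+yM\mu_j)$. For equally spaced points $K$ is circulant, with eigenvalues $M\sum_{j\equiv l\ (\mathrm{mod}\ M)}\mu_j$. The left-hand side is then at least the same sum restricted to $|j|<M/2$, and the omitted terms total $O(1)$.

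Finally, compare the sum with an integral and use $\int_0^\infty\ln(1+cv^{-2s})\,dv=\pi c^\alpha/\sin\pi\alpha$. This gives
$$
\sum_j\ln(1+yM\mu_j)=\frac{h\bigl((1+yM/h)^\alpha-1\bigr)}{\sin\pi\alpha}+O(\ln N),
$$
which proves the claim. Taking $h=1$ and using Corollary 1, we obtain (7) from the identity
$$
\inf_{a>0}\{ar+ca^{-\alpha}\}=(2s+1)\,r^{\frac1{2s+1}}(\alpha c)^{\frac{2s}{2s+1}}.
\tag{22}
$$

*Splitting into intervals.* By Theorem 1, to prove (6) it suffices to evaluate $\sup_{\mathbf x}\Psi(\mathbf x)$. Fix a centre $f$. For $e\in\mathbb R^m$,
$$
e^{\mathrm T}\Lambda_te=\sup_{g\in\mathcal H}\Bigl\{2e^{\mathrm T}g(x_t)-a\|g\|^2-\sum_{i\le t}g(x_i)^{\mathrm T}J_ig(x_i)\Bigr\},
$$
so $T(f,a)$ can only increase when $\mathcal H$ is enlarged.

Partition $[0,1]$ into intervals of length $h$, and let $N_l$ be the number of signals in the $l$th one. The space $\mathcal H$ lies between the direct sum of the spaces with zero boundary values and the direct sum of the whole Sobolev spaces on these intervals.

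On the $l$th interval, replace $J(f(x))$ and $V(f(x))$ by their values $J^l$ and $V^l$ at the left end. The ball is equicontinuous, so this changes $T$ by a factor within $1\pm e_h$. Here and below $e_h\to0$ as $h\to0$, uniformly in $f$.

For either direct sum, $T$ now splits over the intervals and over an orthonormal basis of eigenvectors of $J^l$. By the computation in part 1 of Lemma 1, an eigenvector $e$ with eigenvalue $\beta$ contributes
$$
\beta^{-1}e^{\mathrm T}V^le\,\ln\det(I+\beta K/a)
$$
up to a factor between $(1+O(1/a))^{-1}$ and $1$, where $K$ is the scalar Gram matrix on that interval. Put $w_l:=\operatorname{tr}\bigl(V^l(J^l)^{\alpha-1}\bigr)$. By (21) and Hölder's inequality, uniformly in $a\ge1$,
$$
\begin{aligned}
T(f,a)&\le\frac{1+e_h}{a^\alpha\sin\pi\alpha}\sum_lw_lh^{1-\alpha}N_l^\alpha+O(\ln N)\\
&\le\frac{(1+e_h)\,\|w\circ f\|_{L^{1/(1-\alpha)}}}{\sin\pi\alpha}\Bigl(\frac Na\Bigr)^\alpha+O(\ln N).
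\end{aligned}
$$

For the reverse inequality, take $N_l$ proportional to $w_l^{1/(1-\alpha)}$, up to rounding, and space the signals equally inside each interval. This choice does not depend on $a$. It gives the last expression as a lower bound for all $a\ge\ln N$, with $1-e_h-o(1)$ in place of $1+e_h$.

Smaller values of $a$ do not affect the infimum in (2) for large $N$. Indeed, $T$ is non-increasing in $a$, and $(N/\ln N)^\alpha$ is of larger order than $N^{1/(2s+1)}$. Applying (22), taking the supremum over $f$, and letting first $N\to\infty$ and then $h\to0$, we obtain (6). ∎
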